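# Hinge-loss classification with fixed Heaviside or ReLU-power neurons: risk bounds that are sharp below smoothness 3/2

Claude

*Autonomous unpublished manuscript*

Dear editor,

Networks with prescribed hidden parameters are attractive for massive data, because training them is a convex problem. The equivalent model of Yu et al. [1] combines $n$ directions with $\ell$ equally spaced thresholds, and fits the $N=n\ell$ outer weights by minimizing the hinge loss. Its splitting $n\asymp\ell^{d-1}$ comes from least squares [2], where it is justified by approximation theory [3]. However, least squares approximates the smooth regression function, while the hinge loss approximates its sign. It is therefore natural to ask how accurate the hinge classifier is for a given pair $(n,\ell)$, and how the neurons should be split.

We answer this question for Heaviside and ReLU-power activations, antipodally quasi-uniform directions and sufficiently large samples. First, we prove a lower bound for every Sobolev smoothness $r$, and a matching upper bound for $r<3/2$. It follows that the generalization bound stated in [1] fails by a power of the sample size, as a bound uniform over a Sobolev ball. Second, we show that the minimizer can be exactly constant, even for uniformly distributed inputs. Third, for $r<3/2$ we find the best splitting, which uses fewer directions and more thresholds. The basic idea is that each neuron is singular along a whole hyperplane. Fitting a weak signal in one place thus disturbs the network in places where the signal is strong, and the hinge loss charges that disturbance at first order.

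The closest results on such feature spaces concern approximation and least squares. Petrushev [3] proved the $L^2$ order $N^{-r/d}$ up to a critical smoothness, and Liu et al. [4] recently proved saturation, Gram matrix and recovery estimates on bounded domains. For the hinge loss, optimal rates are known for trained deep networks [5]. Constant solutions of linear support vector machines were characterized by duality in [6], and our lower bounds use a quantitative form of that idea. We know of no earlier matching bounds on the misclassification error of this model.

**The equivalent model.** Let $d\ge2$, let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb B)$. For an integer $s\ge1$ put $\sigma_s(t)=t_+^{s-1}/(s-1)!$, so that $\sigma_1$ is the Heaviside function and $\sigma_2$ is ReLU. The feature space is
$$\mathcal H=\Big\{\sum_{j=1}^n\sum_{k=1}^\ell a_{jk}\sigma_s(\alpha_j\cdot x-b_k):a_{jk}\in\mathbb R\Big\},\qquad b_k=-2+\frac{4k}{\ell}.\tag{1}$$
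The threshold interval is not specified in [1]. Ours covers the range of $\alpha_j\cdot x$ and puts the constants in $\mathcal H$. Given $D=\{(x_i,y_i)\}_{i=1}^m$, let
$$f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(1-y_if(x_i))_+.\tag{2}$$

Write $\nu=n^{1/(d-1)}$ and fix a small $\kappa>0$. We assume throughout:

**(Q)** Distinct points of $\{\pm\alpha_j\}\subset\mathbb S^{d-1}$ are at least $\kappa/\nu$ apart, every point of the sphere is within $1/(\kappa\nu)$ of one of them, and $\nu\le\ell/\kappa$.

For $d=2$, the minimal Riesz energy points used in [1] form a regular polygon and satisfy the first two conditions. For $d\ge3$ and Riesz exponent above $d-1$ they are quasi-uniform [7], so they satisfy these conditions after one point of each nearly antipodal pair is discarded.

**Theoretical behaviors.** The samples are drawn independently from a distribution $\rho$ on $\mathbb B\times\{-1,1\}$, with input density $p$ and regression function $f_\rho(x)=\mathbf E[y|x]$. The misclassification error of $\operatorname{sign}f$ exceeds the Bayes error by
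$$\operatorname{Ex}(f)=\int_{\{\operatorname{sign}f\ne\operatorname{sign}f_\rho\}}|f_\rho|\,d\rho_X.$$
The distortion $D_{\rho_X}$ of [1] equals $\|p\|$. Fix any $M>|\mathbb B|^{-1/2}$, this being the distortion of the uniform distribution, and let
$$\mathcal M=\{\rho:\ \|f_\rho\|_{W_2^r}\le1,\ \|p\|\le M\}.$$
Define
$$r_0=s+\frac{d-1}2,\qquad \frac1{r_*}=\frac1r+\frac1{r_0},\qquad \varepsilon=\max\Big\{n^{-\frac r{d-1}},\ (\sqrt n\,\ell^s)^{-\frac r{r+r_0}}\Big\}.\tag{3}$$
The positive constants $c,C,\ell_0$ depend only on $d,s,r,\kappa,M$. We always assume $\ell\ge\ell_0$.

**Theorem 1.** Assume (Q).

(a) For every $r>0$ there is $\rho\in\mathcal M$, depending on $\mathcal H$ but not on $m$, with the following property. If $m\ge C\varepsilon^{-2}\ell^d\log^2\ell$, then with probability at least $1/2$ every solution of (2) satisfies
$$\operatorname{Ex}(f_D)\ge c\,\varepsilon.$$

(b) If $0<r<3/2$, then for every $\rho\in\mathcal M$, every $m$ and every measurable choice of $f_D$,
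$$\mathbf E\operatorname{Ex}(f_D)\le C\big(\varepsilon+\sqrt{N/m}\big).$$
For uniform inputs this holds for $0<r\le2$.

**Theorem 2.** Assume (Q), and let $r>0$. There is $\rho\in\mathcal M$ with uniform inputs, depending on $\mathcal H$ but not on $m$, such that $\operatorname{Ex}(1)\ge c\ell^{-r_*}$ and the following holds. If $m\ge C(\ell^{d+2r_*}+\ell^{d+1})\log\ell$, then with probability at least $1/2$ every solution of (2) equals $1$ almost everywhere.

The lower bounds are proved in Appendixes B–D and the upper bound in Appendix E.

**Corollary 1.** Assume (Q).

(a) Let $\ell=[m^{1/(2r+d)}]$ and $n\asymp\ell^{d-1}$, as in [1]. For $0<r<3/2$, as $m\to\infty$,
$$\sup_{\rho\in\mathcal M}\mathbf E\operatorname{Ex}(f_D)\asymp m^{-\frac{r_*}{2r+d}}.$$
The lower bound holds for all $r>0$. If the supremum is restricted to uniform inputs, the same order holds for $1/2<r\le2$, and the lower bound holds for all $r>1/2$.

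(b) Let $0<r<3/2$. As $\delta\to0$, the least $N$ for which $\sup_{\rho\in\mathcal M}\mathbf E\operatorname{Ex}(f_D)\le\delta$ for all large $m$ has order $\delta^{-d/r-1/s}$. This order is attained with
$$n\asymp\delta^{-(d-1)/r},\qquad \ell\asymp\delta^{-1/r-1/s}.$$

*Proof.* In (a) we have $\varepsilon\asymp\ell^{-r_*}$, $\sqrt{N/m}\asymp\ell^{-r}$ and $m\asymp\ell^{d+2r}$. Since $r_*<r$, the sample condition of Theorem 1 holds for large $m$. So does that of Theorem 2 when $r>1/2$.

In (b), put $h=\delta^{1/r}$. Up to constants, $\varepsilon\le\delta$ means $n\ge h^{1-d}$ and $\ell\ge h^{-(r+r_0)/s}n^{-1/(2s)}$. The resulting bound on $n\ell$ increases with $n$. Hence the optimum is $n\asymp h^{1-d}$ and $\ell\asymp h^{-1-r/s}$. ∎

**Comparison results.** Theorem 1 of [1] states the order $(m/\log m)^{-r/(2r+d)}$ for $0<r\le(d+1)/2$ and every bounded sigmoid, including $\sigma_1$. Since $r_*<r$, our Theorem 1(a) rules this out with a constant uniform over $\mathcal M$, already for Riesz points in the plane.

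For example, when $d=2$ and $r=s=1$, the true worst-case order is $m^{-3/20}$ instead of $(m/\log m)^{-1/4}$. For $r<3/2$, the splitting of Corollary 1(b) with $\delta^2\asymp N/m$ gives the upper bound $Cm^{-r/(2r+d+r/s)}$, which is $Cm^{-1/5}$ in the example. Table 1 compares the widths.

**Table 1** Number of neurons for accuracy $\delta$ with unlimited data, under (Q) and for $r<3/2$

| Task | Order of $N$ | $d=2,\ r=s=1$ |
|---|---|---|
| $L^2$ approximation of $f_\rho$ [3, 4] | $\delta^{-d/r}$ | $\delta^{-2}$ |
| Hinge classifier, $n\asymp\ell^{d-1}$ | $\delta^{-d/r-d/r_0}$ | $\delta^{-10/3}$ |
| Hinge classifier, best splitting | $\delta^{-d/r-1/s}$ | $\delta^{-3}$ |

**Conclusion.** Under (Q) and for $r<3/2$, the worst-case large-sample error of the model has the exact order $\varepsilon$ in (3). Even with the best splitting, the hinge loss needs $\delta^{-1/s}$ times as many neurons as $L^2$ approximation. Our hard distributions depend on the hidden parameters. We do not settle the exact order on $\mathcal M$ for $r\ge3/2$, the order for samples smaller than in Theorem 1(a), or the case of smooth sigmoids.

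**Supporting information** Appendixes A–E follow the references.

## Appendix A Preliminaries

On $\mathbb B$, the space $\mathcal H$ consists of the sums $\sum_jg_j(\alpha_j\cdot x)$, where $g_j$ is a spline of degree $s-1$ with simple knots at the $b_k\in(-1,1)$. These knots belong to $\ell^{-1}\mathbb Z$ and are symmetric about $0$. Opposite directions therefore give the same functions almost everywhere, and we keep one direction on each line. By (Q), the lines are $\kappa^2/\ell$-separated and $N\le C\ell^d$.

The measure $d\alpha$ on the sphere is normalized. We use the following known facts.

**(F1)** [3] Let $\mathcal V_k$ be the space of polynomials of degree $k$ orthogonal in $L^2(\mathbb B)$ to all lower degrees, and let $d_k=\dim\mathcal V_k\asymp(k+1)^{d-1}$. Let $U_k$ be the Gegenbauer polynomial $C_k^{d/2}$, scaled so that $\|U_k(\alpha\cdot x)\|=1$. Then $U_k(\alpha\cdot x)\in\mathcal V_k$, and
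$$\langle U_k(\alpha\cdot x),U_k(\beta\cdot x)\rangle=Z_k(\alpha,\beta)/d_k,$$
where $Z_k$ is the reproducing kernel of the homogeneous polynomials of degree $k$ in $L^2(\mathbb S^{d-1})$. The reproducing kernel of $\mathcal V_k$ is $d_k\int U_k(\alpha\cdot x)U_k(\alpha\cdot x')\,d\alpha$.

**(F2)** [8, 9] Put $\phi(t)=\sqrt{1-t^2}$ and $\|v\|_i^2=\int_{-1}^1v^2\phi^{d-1+2i}dt$. For $0\le i\le s$, $k\ge1$ and polynomials $Q$ of degree at most $k$,
$$\|Q'\|_{i+1}\le Ck\|Q\|_i,\qquad Q(t)^2\le Ck(\phi(t)+1/k)^{-d-2i}\|Q\|_i^2.$$
On each fixed compact interval $I\subset(-1,1)$, we have $|U_k|\le C$, and $\int_IU_k^2\ge c$ for large $k$.

**(F3)** [10] Let $\bar f$ be $f$ clipped to $[-1,1]$, and let $\mathbf E_D$ be the empirical mean. The clipped class is VC-subgraph of index $O(N)$. Thus, for fixed $w:\mathbb B\to[0,1]$,
$$\mathbf E\sup_{f\in\mathcal H}\big|(\mathbf E-\mathbf E_D)[w(x)y\bar f(x)]\big|\le C\sqrt{N/m}.$$

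**(F4)** [11] A finite subset of the sphere with covering radius at most $c/L$ carries a nonnegative cubature rule exact for degree $L$. Its weights are at most $CL^{1-d}$, as one sees by applying it to a squared reproducing kernel.

**(F5)** [12] For real $f$ and $0<r<3/2$, $\||f|\|_{W_2^r(\mathbb R^d)}\le C\|f\|_{W_2^r(\mathbb R^d)}$.

## Appendix B Inequalities for the feature space

Let $\omega(x)=1$ for $|x|\le3/4$, and $\omega(x)=\min\{\ell,(1-|x|^2)^{-1/2}\}$ otherwise. Then $\|\omega\|^2\le C\log\ell$. Part (a) below is analogous to the smallest-eigenvalue estimate for localized neurons in [4]. Here we must also allow hyperplanes that graze the boundary.

**Lemma 1.** Let $g=\sum_jg_j(\alpha_j\cdot x)$, where each $g_j$ is a spline of degree $s-1$ on $[-1,1]$ with simple knots at least $1/\ell$ apart. Let $a_j(b)$ be the jump of $g_j^{(s-1)}$ at the knot $b$.

(a) $\sum_j\sum_{|b|\le1/2}a_j(b)^2\le C\ell^{2s-1}\|g\|^2$.

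(b) If $g\in\mathcal H$, then $g(x)^2\le C\ell^d\omega(x)\|g\|^2$, and $|a_j(b)|\le\ell^C\|g\|$ at every knot.

*Proof. Step 1: separating the directions.* Let $k\ge k_0=\lceil C_0\ell\rceil$ and $L=\lfloor k/(2d)\rfloor$, and let $e\in\{0,1\}$ have the parity of $k$. Put
$$\Phi(\cos\theta)=\cos^e\theta\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^{2d}.$$
On the sphere, $\alpha\mapsto\Phi(\alpha_j\cdot\alpha)$ agrees with a homogeneous polynomial of degree $k$. Also $\Phi(1)=1$ and $|\Phi(\cos\theta)|\le\min\{1,(L\sin\theta)^{-2d}\}$. For large $C_0$, separation gives
$$\sum_{j'\ne j}|\Phi(\alpha_j\cdot\alpha_{j'})|\le\frac12,\qquad \sup_\alpha\sum_j|\Phi(\alpha_j\cdot\alpha)|\le C,\qquad \int|\Phi(\alpha_j\cdot\alpha)|\,d\alpha\le Ck^{1-d}.$$
For a real vector $(z_j)$, the function $Y(\alpha)=\sum_jz_j\Phi(\alpha_j\cdot\alpha)$ therefore satisfies $\sum_jz_jY(\alpha_j)\ge|z|^2/2$ and $\int Y^2\le Ck^{1-d}|z|^2$. The reproducing property and the Cauchy–Schwarz inequality give $\sum z_jz_{j'}Z_k(\alpha_j,\alpha_{j'})\ge ck^{d-1}|z|^2$. By (F1),
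$$\Big\|\sum_jz_jU_k(\alpha_j\cdot x)\Big\|^2\ge c|z|^2.$$

Expand $g_j$ in the $U_k$, and let $v_j$ be its part with $k\ge k_0$. Since the spaces $\mathcal V_k$ are orthogonal,
$$g=P+\sum_jv_j(\alpha_j\cdot x),\qquad \deg P<k_0,\qquad \|P\|^2+c\sum_j\|v_j\|_0^2\le\|g\|^2.\tag{B1}$$

*Step 2: one direction.* Let $v=v_j$. Away from the knots, $v^{(s)}$ is a single polynomial $Q$ of degree less than $k_0$. Put $\eta=c_1/\ell$ with $c_1$ small.

In the variable $\theta=\arccos t$, the knots are at least $1/\ell$ apart. We can thus cut $[0,\pi]$ into pieces of length between $\eta$ and $2\eta$, so that only the two end pieces can have a knot in their interior. Every other piece corresponds to a $t$-interval $J$ on which $\phi$ is comparable to a number $\phi_J$, with $|J|\asymp\eta\phi_J$. The constants in these comparisons are absolute.

On such an interval, the usual interpolation inequality reads
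$$\int_JQ^2\le C|J|^{-2s}\int_Jv^2+C|J|^2\int_J(Q')^2.$$
Multiply by $\phi_J^{d-1+2s}$ and sum. By (F2), the end pieces contribute at most $C\eta k_0\|Q\|_s^2$ to $\|Q\|_s^2$. Using (F2) also for $Q'$, we get
$$\|Q\|_s^2\le C\eta^{-2s}\|v\|_0^2+C(\eta^2k_0^2+\eta k_0)\|Q\|_s^2.$$
For small $c_1$ this gives $\|Q\|_s\le C\ell^s\|v\|_0$.

The Sobolev inequality on $J$ gives
$$|J|^{2i+1}\sup_J|v^{(i)}|^2\le C\int_J(v^2+|J|^{2s}Q^2),\qquad 0\le i<s.\tag{B2}$$
Take $i=s-1$, sum over the pieces adjacent to knots in $[-1/2,1/2]$, and use (B1). This proves (a).

If $g\in\mathcal H$, no knot meets an end piece. Then (B2) also gives the bound on all jumps. With $i=0$ it gives, outside the end pieces,
$$v(t)^2\le C\ell\,(\phi(t)+1/\ell)^{-d}\|v\|_0^2.\tag{B3}$$
An end piece and its neighbor both have $t$-length of order $\ell^{-2}$. By (F2), $\ell^{-4s}\sup Q^2\le C\ell^{d+1}\|v\|_0^2$. Taylor's formula at a point of the neighbor, together with (B2), therefore extends (B3) to the end piece.

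*Step 3: summation.* If $\theta$ is the angle between $\alpha$ and $x$, then $\phi(\alpha\cdot x)+1/\ell\ge c(\omega(x)^{-1}+\sin\theta)$. For $t\ge1/\ell$, at most $C(\ell t)^{d-1}$ directions have $\sin\theta\le t$. A dyadic summation gives
$$\sum_j(\phi(\alpha_j\cdot x)+1/\ell)^{-d}+\ell^{d-1}\int(\phi(\alpha\cdot x)+1/\ell)^{-d}d\alpha\le C\ell^{d-1}\omega(x).$$
The first term, with (B1), (B3) and the Cauchy–Schwarz inequality, bounds $(\sum_jv_j(\alpha_j\cdot x))^2$ as required. The second bounds $P(x)^2$, because (F1) and (F2) give
$$P(x)^2\le C\ell^d\|P\|^2\int(\phi(\alpha\cdot x)+1/\ell)^{-d}d\alpha.\qquad∎$$

## Appendix C Signals orthogonal to the feature space

The functions constructed here are analogues of the null functions and aliasing artifacts of tomography [13]. Let $x_*=e_1/4+e_2/2$, where $e_1,e_2$ are coordinate vectors. Let $B_i$ be the ball with center $x_*$ and radius $i/20$, so that $B_3\subset\frac34\mathbb B$.

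For $0<h\le1$, call $(F,\psi)$ an *$h$-pair* if $F\perp\mathcal H$ in $L^2(\mathbb B)$ and, for a constant $c_0>0$,

1. $\|h^r\psi\|_{W_2^r}+\|h^r\psi\|_\infty\le C$;
2. $|\{x\in B_1:\psi(x)\le-3c_0\}|\ge c$;
3. $|F-h^r\psi|\le c_0h^r$ on $B_2$.

**Lemma 2.** (a) For $h=1/\nu$ and for $h=(\sqrt n\,\ell^s)^{-1/(r+r_0)}$, there is an $h$-pair with $F$ supported in $B_3$ and $\|F\|\le C$.

(b) For $h=\ell^{-r_0/(r+r_0)}$, there is an $h$-pair with $\|F\|_\infty\le C$.

*Proof of (a) for $h=1/\nu$.* Rescale $B_3$ to $\mathbb B$, so that $B_i$ becomes $\frac i3\mathbb B$. Let $k=\lceil C_1\nu\rceil$, and let $\mathcal W$ be the orthogonal complement in $\mathcal V_k$ of the functions $U_k(\alpha_j\cdot x)$. By (F1), $\mathcal W$ is orthogonal to every ridge function in the directions $\alpha_j$.

Let $P$ be a centered Gaussian element of $\mathcal W$ with covariance $d_k^{-1}I$. Then $\mathbf E\|P\|^2\le1$. By (F1) and (F2), $\mathbf EP(x)^2\le C$ on $0.9\mathbb B$, and for large $C_1$,
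$$\int_{\mathbb B/3}\mathbf EP^2\ge\int_{\mathbb B/3}U_k(e_1\cdot x)^2dx-\frac n{d_k}\ge c.$$
Thus $P(x)$ has variance at least $c$ on a subset of $\mathbb B/3$ of measure at least $c$. For small $c_0$, the set $\{P\le-3c_0\}\cap\mathbb B/3$ consequently has expected measure at least $c$. Since this measure is bounded, it exceeds a positive constant with probability bounded below.

Put $q=2+2d/r$. By Markov's inequality, some such realization also has $\|P\|+\|P\|_{L^q(0.9\mathbb B)}\le C$. The Nikolskii and interior Bernstein inequalities for polynomials give
$$\|P\|_{L^\infty(0.9\mathbb B)}\le Ck^{2d/q}\le Ck^r,\qquad \|\partial^\beta P\|_{L^2(0.8\mathbb B)}\le C_\beta k^{|\beta|}.$$
Let $\psi$ be $P$ times a smooth cutoff that equals $1$ on $\frac23\mathbb B$ and is supported in $0.8\mathbb B$. Let $F=h^rP$. Scale back and extend both functions by zero. Property 1 follows by interpolation between integer orders, and the others hold by construction.

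*Proof of (a) for the second value of $h$.* Take balls of radius $1/40$ centered on a fixed finite $1/80$-net of the sphere $|x-x_*|=1/8$. They lie in $B_3\setminus B_2$. Every hyperplane meeting $B_1$ passes within $1/80$ of one of the centers. Lemma 1(a), rescaled to these balls, shows that the coefficients of $g\in\mathcal H$ satisfy
$${\sum}'a_{jk}^2\le C\ell^{2s-1}\|g\|_{L^2(B_3\setminus B_2)}^2,\tag{C1}$$
where the sum is over the hyperplanes meeting $B_1$.

Fix a nonzero $\psi_0\in C_c^\infty(\mathbb B)$ orthogonal to polynomials of degree less than $s$. In particular, it takes both signs. Place $\asymp h^{-d}$ disjoint balls of radius $h$ in $B_1$, with centers $z_i$, and put
$$\psi=\sum_i\pm\psi_0((x-z_i)/h)$$
with independent random signs. Properties 1 and 2 hold for every choice of signs.

Let $I_{jk}=\int\psi(x)\sigma_s(\alpha_j\cdot x-b_k)\,dx$. Only the $O(h^{1-d})$ balls that meet the hyperplane contribute, and each contributes $O(h^{d+s-1})$. Hence $\mathbf EI_{jk}^2\le Ch^{2r_0}$. Choose the signs so that $\sum I_{jk}^2\le Cn\ell h^{2r_0}$. By (C1),
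$$|\langle h^r\psi,g\rangle|\le C\sqrt n\,\ell^sh^{r+r_0}\|g\|_{L^2(B_3\setminus B_2)}=C\|g\|_{L^2(B_3\setminus B_2)}.$$
The Riesz representation theorem gives $u$ supported in $B_3\setminus B_2$, with $\|u\|\le C$, such that $F=h^r\psi-u$ is orthogonal to $\mathcal H$.

*Proof of (b).* We write $O(h^\infty)$ for a quantity that is $O(h^j)$ for every $j$. Such a bound absorbs any fixed power of $\ell$.

Let $z=e_2/2$. Fix a smooth function $a$ on $\mathbb S^{d-1}\times\mathbb R$, supported within $1/100$ of $(e_1,1/4)$ and equal to $1$ at that point. Fix a smooth $\vartheta$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $u$ equal to $u_1=1/h$ or $u_2=1/h+2\pi\ell$, put
$$\Phi_u(\alpha,t)=a(\alpha,t)e^{i(ut-\alpha\cdot z/h)}.$$
Define a Schwartz function $F_u$ on $\mathbb R^d$ by
$$\widehat F_u(\lambda\alpha)=\vartheta(\lambda)(-i\lambda)^s\widehat\Phi_u(\alpha,\lambda),\qquad \lambda>0,$$
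where $\Phi_u$ is transformed in $t$. All polynomial moments of $F_u$ vanish. The function $\widehat\Phi_u$ decays rapidly away from $\lambda=u$, so the Fourier slice theorem gives
$$\int_{\mathbb R^d}F_u(x)\sigma_s(\alpha\cdot x-b)\,dx=\Phi_u(\alpha,b)+(-1)^s\Phi_u(-\alpha,-b)+O(h^\infty).\tag{C2}$$
For $b\in\ell^{-1}\mathbb Z$, the main terms are the same for $u_1$ and $u_2$.

Fourier inversion in polar coordinates gives, with a constant $C'\ne0$,
$$F_u(x)=C'u^{s+d-1}\int a_u(\alpha,\alpha\cdot x)e^{iu\alpha\cdot(x-\zeta)}d\alpha+O(h^\infty),$$
where $\zeta=z/(uh)$ and $a_u=(1-iu^{-1}\partial_t)^{s+d-1}a$. The error and each of its derivatives are $O(h^\infty)$ uniformly in $x$.

On the support of the integrand, $|x-\zeta|\ge1/5$, and the spherical gradient of $\alpha\cdot(x-\zeta)$ is within $3/100$ of $x-\zeta-e_1/4$. The only critical points of this phase are $\pm(x-\zeta)/|x-\zeta|$, and they are nondegenerate. Integration by parts and stationary phase [14, Theorems 7.7.1 and 7.7.5] now give three estimates.

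- If $|x-\zeta-e_1/4|\ge1/10$, then $F_u(x)=O(h^\infty)$. This is uniform in $x$, because the gradient is at least $c(1+|x|)$ and each derivative of the amplitude costs at most $C(1+|x|)$.
- On $\mathbb B$, $|\partial^\beta F_u|\le C_\beta u^{r_0+|\beta|}$.
- Near $x_*$, $F_{u_1}(x)=h^{-r_0}\big(V(x)e^{i|x-z|/h}+O(h)\big)$, where $V$ is a fixed continuous function and $V(x_*)\ne0$.

Put
$$\psi=h^{r_0}\operatorname{Re}F_{u_1},\qquad \widetilde F=h^{r+r_0}\operatorname{Re}(F_{u_1}-F_{u_2}).$$
The last two estimates give properties 1 and 2. Since $h^{r+r_0}=\ell^{-r_0}$, they also give $|\widetilde F|\le C$ on $\mathbb B$. For $u=u_2$ we have $\zeta\to0$ as $\ell\to\infty$. The first estimate thus gives $\widetilde F=h^r\psi+O(h^\infty)$ on $B_2$.

Outside $\mathbb B$ we have $\widetilde F=O(h^\infty)$. The definition of $\widehat F_u$ also gives $|\widetilde F(x)|\le\ell^C(1+|x|)^{-2(s+d)}$. Taking the geometric mean bounds $\widetilde F$ there by $O(h^\infty)(1+|x|)^{-s-d}$. By (C2) and the vanishing moments, the integral over $\mathbb B$ of $\widetilde F$ against any neuron, or any monomial of degree less than $s$, is therefore $O(h^\infty)$.

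By Lemma 1(b), every $g\in\mathcal H$ is a combination of these functions with coefficients at most $\ell^C\|g\|$. So the orthogonal projection of $\widetilde F$ onto $\mathcal H$ is $O(h^\infty)$ in $L^2$, and by Lemma 1(b) also in $L^\infty$. Subtracting this projection from $\widetilde F$ gives $F$. ∎

## Appendix D Proofs of the lower bounds

**Lemma 3.** Suppose $p>0$. Let $w,\gamma:\mathbb B\to(0,1]$ be bounded away from zero, and let $\xi$ be a function on $\mathbb B$. Assume that

1. $-f_\rho+\gamma\le\xi\le(1-f_\rho)/2-\gamma$ and $\xi wp\perp\mathcal H$;
2. $f_\rho\ge0$ wherever $w<1$;
3. $G(x)^2\le\Lambda\gamma(x)^2\int G^2d\rho_X$ for every $G\in w\mathcal H$.

If $m\ge C\Lambda\log\ell$, then with probability at least $1/2$ every solution of (2) satisfies
$$\int\gamma w|f_D-1|\,d\rho_X\le C\sqrt{N/m}.$$
If $w\equiv1$, the right side can be replaced by $0$.

*Proof.* Let $\Delta_f=(1-yf(x))_+-(1-y)$ be the loss relative to the constant $1$. Define $\Gamma(1,t)=(-t)_+$ and $\Gamma(-1,t)=t$. This function is positively homogeneous and $1$-Lipschitz in $t$. For $G=w(f-1)$ we have $w\Delta_f\ge\Gamma(y,G(x))$. Moreover,
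$$\mathbf E[\Gamma(y,t)|x]=\max\{-f_\rho t,\ (1-f_\rho)t/2\}\ge\xi t+\gamma|t|.$$
Writing $\|G\|_\gamma=\int\gamma|G|\,d\rho_X$, we obtain $\mathbf E\Gamma(y,G(x))\ge\|G\|_\gamma$ on $w\mathcal H$.

Let
$$Z=\sup\{(\mathbf E-\mathbf E_D)\Gamma(y,G(x)):G\in w\mathcal H,\ \|G\|_\gamma\le1\}.$$
Let $K$ be the reproducing kernel of $w\mathcal H$ in $L^2(\rho_X)$, and put $T=m^{-1}\sum_i\epsilon_iK(x_i,\cdot)$ with independent random signs $\epsilon_i$. Symmetrization and contraction give
$$\mathbf EZ\le2\,\mathbf E\sup_{\|G\|_\gamma\le1}\int GT\,d\rho_X\le2\,\mathbf E\|T/\gamma\|_\infty.$$
By assumption 3, for fixed $x$ the variable $K(x_i,x)/\gamma(x)$ has modulus and second moment at most $\Lambda$.

The hyperplanes cut $\mathbb B$ into at most $\ell^C$ cells. On each cell, $T/\gamma$ is $w/\gamma$ times a polynomial of degree less than $s$. In this space of bounded dimension, the supremum is at most a constant times the maximum over a bounded number of fixed points, chosen to nearly maximize the interpolation determinant. Bernstein's maximal inequality therefore gives
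$$\mathbf EZ\le C\Big(\sqrt{\frac{\Lambda\log\ell}m}+\frac{\Lambda\log\ell}m\Big)\le\frac18.$$
So $Z\le1/2$ with probability at least $3/4$. On this event, homogeneity gives
$$\mathbf E_D[w\Delta_f]\ge\tfrac12\|w(f-1)\|_\gamma\qquad\text{for all }f\in\mathcal H.$$

The remaining loss satisfies $(1-w)\Delta_f\ge(1-w)y(1-\bar f)$. The right side has nonnegative mean by assumption 2. By (F3), with probability at least $3/4$,
$$\mathbf E_D[(1-w)\Delta_f]\ge-C\sqrt{N/m}\qquad\text{for all }f\in\mathcal H.$$
This term is absent if $w\equiv1$. Since $1\in\mathcal H$, every minimizer has $\mathbf E_D\Delta_{f_D}\le0$. Adding the two estimates finishes the proof. ∎

Fix a smooth $\chi$ with $0\le\chi\le1$ that vanishes on $B_1$ and equals $1$ on $A=\mathbb B\setminus B_2$. Given an $h$-pair and a small constant $\tau>0$, define
$$f_\rho=\tau\chi+\tau^3h^r(\psi+2c_0).\tag{D1}$$
Then $\|f_\rho\|_{W_2^r}+\|f_\rho\|_\infty\le C\tau\le1/2$, and
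$$f_\rho\ge\tau/2\ \text{ on }A,\qquad f_\rho-\tau^3F\ge c_0\tau^3h^r\ \text{ on }B_2.\tag{D2}$$
Also $f_\rho\le-c_0\tau^3h^r$ on a set $E\subset B_1$ with $|E|\ge c$.

*Proof of Theorem 1(a).* Use Lemma 2(a) with the larger value of $h$, so that $h^r=\varepsilon$. Define $f_\rho$ by (D1), and put
$$q=1+\tau\Big(|F|+\frac{\omega}{\sqrt{\log\ell}}\Big)\mathbf 1_A,\qquad p=q\Big/\!\int_{\mathbb B}q.$$
Since $\|q-1\|\le C\tau$, we have $\rho\in\mathcal M$ for small $\tau$. Take
$$w=\omega^{-1/2},\qquad \xi=-\tau^3F/q,\qquad \gamma=c_0\tau^3\varepsilon.$$

We check the assumptions of Lemma 3. We have $|\xi|\le\tau^2$ everywhere and $q=1$ on $B_2$, so (D2) gives the inequalities in assumption 1. Since $w=1$ on $B_3$, the function $\xi wp$ is a multiple of $F$, and assumption 2 holds. Finally, $w^2p\ge c/\sqrt{\log\ell}$, so Lemma 1(b) gives
$$(wg)(x)^2\le C\ell^d\|g\|^2\le C\ell^d\sqrt{\log\ell}\int(wg)^2d\rho_X.$$
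This is assumption 3 with $\Lambda=C\varepsilon^{-2}\ell^d\sqrt{\log\ell}$.

With probability at least $1/2$, it follows that
$$\int_{B_1}|f_D-1|\,dx\le C\varepsilon^{-1}\sqrt{N/m}\le|E|/2.$$
Then $f_D>0$ on at least half of $E$, and $\operatorname{Ex}(f_D)\ge c\varepsilon$. ∎

*Proof of Theorem 2.* Use Lemma 2(b), for which $h^r=\ell^{-r_*}$. Take uniform inputs and define $f_\rho$ by (D1). The set $E$ shows that $\operatorname{Ex}(1)\ge c\ell^{-r_*}$.

Put $w=1$ and $\xi=-\tau^3F$. Let $\gamma=c_0\tau^3h^r$ on $B_2$ and $\gamma=\tau/4$ on $A$. Since $\|F\|_\infty\le C$, assumption 1 of Lemma 3 follows from (D2). We have $\omega=1$ on $B_2$ and $\omega\le\ell$ on $A$. Lemma 1(b) thus gives assumption 3 with $\Lambda=C(\ell^{d+2r_*}+\ell^{d+1})$. Lemma 3 now gives $f_D=1$ almost everywhere, with probability at least $1/2$. ∎

## Appendix E Proof of the upper bound

Fix a nonnegative radial Schwartz function $\Theta$ with integral $1$ and Fourier support in $\mathbb B$. Put $\Theta_h=h^{-d}\Theta(\cdot/h)$. The next proof combines spherical cubature with Poisson summation, as Bi and Deng [15] do for localized activations.

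**Lemma 4.** Let $|S|\le1$, with $S$ supported in $2\mathbb B$. Let $C_2/\nu\le h\le1$, where $C_2$ is a large constant. Then for $g=\Theta_h*S$ there is $f_0\in\mathcal H$ with
$$\|g-f_0\|\le C\Big(h^r+\frac{h^{-r_0}}{\sqrt n\,\ell^s}\Big).$$

*Proof.* Fourier inversion gives
$$g(x)=\int G_\alpha(\alpha\cdot x)\,d\alpha,\qquad G_\alpha(t)=c_d\int_{|u|\le1/h}\widehat g(u\alpha)|u|^{d-1}e^{iut}du.$$
By (Q) and (F4), the set $\{\pm\alpha_j\}$ carries a nonnegative cubature rule of degree $L\asymp\nu$, with weights at most $C/n$. For $|u|\le1/h$ and $|z|\le4$, Taylor's formula shows that its error on $\alpha\mapsto e^{iu\alpha\cdot z}$ is at most $C2^{-L}$, provided $C_2$ is large.

Both $G_\alpha(\alpha\cdot x)$, for $x\in\mathbb B$, and $|\widehat S(u\alpha)|^2$ are integrals of such exponentials, and both are even in $\alpha$. Merge opposite nodes into weights $W_j$, and write $G_j=G_{\alpha_j}$. Then
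$$\Big\|g-\sum_jW_jG_j(\alpha_j\cdot x)\Big\|\le Ch^{-d}2^{-L}\le Ch^r.$$
By Plancherel's theorem,
$$\sum_jW_j\|G_j^{(s)}\|_{L^2(\mathbb R)}^2\le C\int_{|u|\le1/h}|u|^{2s+2d-2}\Big(\int|\widehat S(u\alpha)|^2d\alpha+2^{-L}\Big)du\le Ch^{-2r_0}.$$

Define $v_j\in L^2(\mathbb R)$ by
$$\widehat v_j(u)=(iu)^{-s}\sum_{\mu\in\mathbb Z\setminus\{0\}}e^{i\pi\mu\ell}\,\widehat{G_j^{(s)}}(u-\pi\mu\ell/2).$$
Since $1/h\le\pi\ell/4$, the terms have essentially disjoint supports in $\{|u|\ge\pi\ell/4\}$. Hence $\|v_j\|_{L^2(\mathbb R)}\le C\ell^{-s}\|G_j^{(s)}\|_{L^2(\mathbb R)}$. Poisson summation gives
$$(G_j+v_j)^{(s)}=\frac4\ell\sum_{k\in\mathbb Z}G_j^{(s)}(b_k)\delta_{b_k}.$$
Thus $G_j+v_j$ is a spline with the required knots, and $f_0=\sum_jW_j(G_j+v_j)(\alpha_j\cdot x)$ belongs to $\mathcal H$.

Choose a Schwartz function $\Xi$ with $|\Xi|\ge1$ on $\mathbb B$ and Fourier support in $\mathbb B$. The spectrum of $\Xi(x)v_j(\alpha_j\cdot x)$ lies within distance $1$ of $\{u\alpha_j:|u|\ge\pi\ell/4\}$. These sets have bounded overlap, because the lines are $\kappa^2/\ell$-separated. Therefore
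$$\Big\|\sum_jW_jv_j(\alpha_j\cdot x)\Big\|^2\le C\sum_jW_j^2\|v_j\|_{L^2(\mathbb R)}^2\le\frac{Ch^{-2r_0}}{n\ell^{2s}}.\qquad∎$$

*Proof of Theorem 1(b).* Put $h=C_2\varepsilon^{1/r}$. The claim is trivial if $h>1$. Otherwise, extend $f_\rho$ to a function $f$ supported in $2\mathbb B$ with $\|f\|_{W_2^r(\mathbb R^d)}\le C$. Let $S=\operatorname{sign}f$, with $S=0$ where $f=0$, and let $g=\Theta_h*S$.

Write $\mathcal E$ for the expected hinge loss and $\mathcal E^*=1-\int|f_\rho|\,d\rho_X$ for its minimum. Since $|g|\le1$,
$$\mathcal E(g)-\mathcal E^*=\int(|f|-fg)\,d\rho_X.\tag{E1}$$
We show that this is at most $Ch^r$.

Suppose $r<3/2$, and let $\nabla_z^2f(x)=f(x+z)-2f(x)+f(x-z)$. Then
$$\nabla_z^2|f|(x)-S(x)\nabla_z^2f(x)=\sum_\pm\big(|f(x\pm z)|-S(x)f(x\pm z)\big).$$
Both terms on the right are nonnegative. By (F5), the left side has $L^2(\mathbb R^d)$ norm at most $C|z|^r$. Hence
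$$\big\||f|-fS(\cdot-z)\big\|_{L^2(\mathbb R^d)}\le C|z|^r.$$
Averaging against $\Theta_h$ and using $\|p\|\le M$ bounds (E1) by $Ch^r$.

Suppose instead that the inputs are uniform and $r\le2$. The integrand of (E1) is nonnegative on $\mathbb R^d$, and $\Theta$ is even. So (E1) is at most
$$C\int_{\mathbb R^d}S\,(f-\Theta_h*f)\le C\|f-\Theta_h*f\|_{L^2(\mathbb R^d)}\le Ch^r.$$

In either case, Lemma 4 and the choice of $h$ give $f_0\in\mathcal H$ with
$$\mathcal E(f_0)-\mathcal E^*\le Ch^r+M\|f_0-g\|\le C\varepsilon.$$
Clipping does not increase the hinge loss. Thus (F3) and the minimality of $f_D$ give $\mathbf E\,\mathcal E(\bar f_D)\le\mathcal E(f_0)+C\sqrt{N/m}$. Finally,
$$\operatorname{Ex}(f_D)\le\int(|f_\rho|-f_\rho\bar f_D)\,d\rho_X=\mathcal E(\bar f_D)-\mathcal E^*.$$
Taking expectations completes the proof. ∎
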